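# One reduction for the hardness of optimal transportation with connectivity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cazals and Mazauric defined two versions of the earth mover distance, `EMD-FCC` and `EMD-CCC`, in which a transport plan uses at most $M$ edges and must respect the connectivity of two graphs. They showed that both problems are NP-complete, even under strict connectivity constraints with $M$ quadratic. They also showed that `EMD-FCC` has no polynomial time constant factor approximation unless P = NP. This note makes two contributions.

First, we derive all these statements, with all their restrictions on the instances, from one construction and one short counting argument. No gadget is needed for quadratic $M$, and no separate cost analysis is needed for approximation. Second, we address a question left open by these authors. Under strict connectivity constraints, with nodes that send no flow left unconstrained, `EMD-CCC` on $n$ supply nodes is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$.

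**Key-words:** Optimal transportation, connectivity constraints, NP-completeness, hardness of approximation, 3-Partition

## 1 Introduction

Moving goods from suppliers to customers at minimum cost is one of the oldest linear programs [5], and it underlies the earth mover distance (`EMD`) [8]. The problem changes in nature once the set of edges carrying flow matters. For example, charging a fixed price for each such edge makes it strongly NP-hard [1], and several variants are hard to approximate [4].

Cazals and Mazauric [3], following an earlier report [2], constrain this set of edges in two ways. They bound its size, and they ask that nearby suppliers serve nearby customers. Their hardness theorem has three parts, each with its own construction:

- NP-completeness comes from 3-Partition [3, Lemma 2 and Corollary 1].
- NP-completeness with a quadratic size bound comes from a gadget on a cycle, with graded demands and three tuned parameters, which is then joined to the first instance [3, Lemmas 3 and 4].
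- Hardness of approximation comes from an enlarged instance, whose cost is bounded by a case analysis [3, Lemma 5].

In this note, we show that one argument proves all three parts. It rests on two observations. First, the reduction from 3-Partition only requires that no supplier split its supply. The size bound can enforce this, but so can a demand graph without edges, and the gadget then disappears. Second, the reduction still works if less than one unit of flow comes from elsewhere. Expensive spare suppliers therefore create a gap as large as we like.

The starting point is not ours. Encoding 3-Partition by giving each number a single edge is the idea of [3, Lemma 2], and Angulo and Van Vyve use it for fixed charges [1, Proposition 2]. For the first part taken alone, our proof reduces to that known argument. Creating a gap with a very expensive fallback goes back to Sahni and Gonzalez [9], and is also used in [3]. Our simplification is that the other two parts no longer need proofs of their own.

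**Paper overview and contributions.** Section 2 recalls the model. Section 3 states the hardness theorem and presents the reduction. Section 4, which is independent of Section 3, deals with the approximation of `EMD-CCC`. The complete proofs are in the appendix, and they use no result of [3].

## 2 Problem formulation and models

The definitions below are those of [3].

### 2.1 Pre-requisites

**Notations.** Each node $v_i$ of the *supply graph* $G=(V,E)$ has a supply $X_i\ge0$. Each node $v'_j$ of the *demand graph* $G'=(V',E')$ has a demand $Y_j\ge 0$. The complete bipartite graph between $V$ and $V'$ is denoted $B$, and its edges have unitary costs $c_{i,j}\ge0$. All data are rational.

A *flow* is a real matrix $f\geq 0$ with $\sum_j f_{i,j}\le X_i$ for all $i$ and $\sum_i f_{i,j}\le Y_j$ for all $j$. Its *volume* is $\sum_{i,j}f_{i,j}$ and its *cost* is $\sum_{i,j}c_{i,j}f_{i,j}$. We call $v'_j$ a *target* of $v_i$ if $f_{i,j}>0$, and we call $v_i$ *active* if it has a target. The targets of $v_i$ induce a sub-graph $H'_i$ of $G'$.

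**Connectivity constraints.** The distance between two nodes is the number of interior nodes of a shortest path joining them, or $\infty$ if there is no path. Equal or adjacent nodes are thus at distance $0$. The distance between two sub-graphs is the least distance from a node of one to a node of the other.

A *distance warping function* is a non-decreasing map $g:[0,\infty]\to[0,\infty]$ with $g(x)\ge x$. In particular, $g(\infty)=\infty$.

**Definition. 1.** *(Connectivity constraints) A flow satisfies the connectivity constraints for $g$ if*

$$d_{G'}(H'_i,H'_{i'})\le g\big(d_G(v_i,v_{i'})\big)\quad\text{for all distinct active nodes } v_i,v_{i'}, \tag{1}$$

$$d_{G'}(P,Q)\le g(0)\quad\text{for all } i \text{ and all connected components } P,Q \text{ of } H'_i. \tag{2}$$

*The constraints are called* strict *when $g(0)=0$ and $g(x)=\infty$ for $x\geq1$.*

Inactive nodes impose no constraint. This convention is implicit in [3], where every flow into a complete demand graph is taken to satisfy the constraints. For membership in NP, and only there, we assume that an inequality $k\le g(d)$ between distances can be tested in polynomial time.

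**Transport size constraint.** For a given integer $M\le|E(B)|$, at most $M$ entries of $f$ may be positive.

### 2.2 Problems `EMD-FCC` and `EMD-CCC`

Both problems range over the flows that satisfy the connectivity and transport size constraints.

- `EMD-FCC`: given $F$, minimize the cost subject to the volume being at least $F$.
- `EMD-CCC`: given $C$, maximize the volume subject to the cost being at most $C$.

A flow is *admissible* for a problem if it meets all the constraints of that problem. The two problems have the same *decision version*: given $F$ and $C$, is some flow admissible for both? A *$\rho$-approximation algorithm* returns an admissible flow whose value is within a factor $\rho$ of the optimum, whenever an admissible flow exists.

## 3 One reduction is enough

We state the theorem (Section 3.1), then give the construction and the lemma from which it follows (Section 3.2).

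### 3.1 The hardness theorem

Parts (a), (b) and (c) below contain, respectively, Lemma 2 with Corollary 1, Lemma 4, and Lemma 5 of [3].

**Theorem. 1.** *Let $g$ be any distance warping function.*

**(a)** *The decision version of `EMD-FCC` and `EMD-CCC` is strongly NP-complete even if:*

- *$G'$ is complete and all demands are equal;*
- *and all unitary costs are $1$;*
- *and the total supply equals the total demand.*

**(b)** *If $g(0)<\infty$, and in particular under strict connectivity constraints, the decision version is strongly NP-complete even if $M=|E(B)|=\frac{3}{16}|V\cup V'|^2$.*

**(c)** *Unless P = NP, `EMD-FCC` has no polynomial time $\rho$-approximation algorithm for any constant $\rho\ge1$, even if:*

- *$G'$ is complete and all demands are equal;*
- *and all unitary costs lie in $\{1,K\}$, where $K>1$ is part of the input;*
- *and an admissible flow is supplied with the input.*

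The last condition ensures that the difficulty in (c) lies in approximating the cost, rather than in finding an admissible flow.

Flows are real-valued, so membership in NP calls for a short argument, which [3] omits.

**Lemma. 1.** *The decision version of `EMD-FCC` and `EMD-CCC` is in NP.*

### 3.2 The construction

An instance of 3-Partition consists of positive integers $Y$ and $a_1,\dots,a_n$, with $n=3m$ and $\sum_i a_i=mY$. It is *solvable* if the $a_i$ can be divided into $m$ classes, each of sum $Y$. Deciding this is strongly NP-complete, that is, NP-complete even when the numbers are written in unary [6, problem SP15].

Set $F=mY$, and choose $s\in\{0,m\}$ and an integer $K>F$. Our instance of `EMD-FCC` has:

- $m$ demand nodes, each with demand $Y$;
- $n$ *regular* supply nodes, with supplies $a_1,\dots,a_n$, whose edges have unitary cost $1$;
- $s$ *spare* supply nodes, each with supply $Y$, whose edges have unitary cost $K$.

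We complete it in either of two ways.

| Regime | $G$ | $G'$ | $M$ | $g$ |
|---|---|---|---|---|
| *size* | arbitrary | complete | $n$ | arbitrary |
| *connectivity* | no edges | no edges | $\lvert E(B)\rvert$ | $g(0)<\infty$ |

**Lemma. 2.** *In either regime, the following are equivalent:*

1. *the instance of 3-Partition is solvable;*
2. *some admissible flow has cost at most $F$;*
3. *some admissible flow has cost less than $K$.*

*Moreover, if $s=m$, then filling each demand node from its own spare node gives an admissible flow.*

Without spare nodes, the two regimes give parts (a) and (b) of Theorem 1. With spare nodes, the size regime gives part (c).

**Remark 1.** In part (b) the transport size constraint is void, so the hardness is due to connectivity alone. In the proof of [3, Lemma 4], it still comes from a tight bound on the size. That proof relies on an auxiliary example in which quadratically many edges must carry flow [3, Lemma 3], which we neither need nor reprove. The demand graph is disconnected in both proofs.

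## 4 Hardness of approximation of `EMD-CCC`

The conclusion of [3] asks whether the problem with cost and connectivity constraints is hard to approximate. Under strict constraints it is, because it contains Maximum Independent Set. The convention on inactive nodes is essential for this.

**Theorem. 2.** *Consider the strict connectivity constraints, with inactive nodes unconstrained, and fix $\varepsilon\in(0,1)$. Unless P = NP, `EMD-CCC` has no polynomial time $|V|^{1-\varepsilon}$-approximation algorithm, even if:*

- *all supplies and demands equal $1$, and $M=|E(B)|$;*
- *and all unitary costs lie in $\{0,1\}$, and $C=0$.*

## 5 Conclusion

The three hardness results of [3] can be traced to one cause: the constraints can prevent a supply node from splitting its supply. A single reduction therefore proves all of them. Theorems 1(b) and 2 use demand graphs without edges, so they do not settle the complexity of the exact problems when $G'$ is connected and $M=|E(B)|$.

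## 6 Appendix

### 6.1 Proofs for the hardness theorem – section 3

*Proof of Lemma 1.* The certificate is the set $S$ of edges carrying flow. The size and connectivity constraints depend only on $S$, and are checked by counting and computing shortest paths. Next, maximize $t\le1$ over the flows of volume at least $F$ and cost at most $C$ that vanish outside $S$ and are at least $t$ on $S$. This is a rational linear program, so it can be solved in polynomial time [7]. It has a positive optimum exactly when one of these flows has support $S$. □

*Proof of Lemma 2.* Consider a flow of volume $F$ with at most $n$ active nodes, each having a single target. It uses at most $n\le M$ edges and trivially satisfies Eq. (2). It also satisfies Eq. (1), whose left side is $0$ in the size regime and whose right side is $\infty$ in the connectivity regime. So it is admissible. This proves the last sentence of the lemma.

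$(1\Rightarrow2)$ Send each $a_i$ entirely to the demand node of its class. This flow is of the kind just described, and it costs $F$.

$(2\Rightarrow3)$ This holds because $F<K$.

$(3\Rightarrow1)$ Since the cost is less than $K$, the spare nodes send less than one unit in total. The regular nodes thus send more than $F-1=\sum_i a_i-1$. As every $a_i\ge1$, all of them are active.

Each regular node then has exactly one target. In the size regime, this is because $n$ active nodes share at most $n$ edges. In the connectivity regime, two targets would be components at distance $\infty>g(0)$, contradicting Eq. (2).

Let $A_j$ be the sum of the $a_i$ over the regular nodes with target $v'_j$. The total demand is $F$, so $v'_j$ receives exactly $Y$. At most $A_j$ of this comes from regular nodes, and less than $1$ from spare nodes. Hence $A_j>Y-1$, and so $A_j\ge Y$ by integrality. Since $\sum_jA_j=mY$, every $A_j$ equals $Y$. □

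*Proof of Theorem 1.* For (a) and (b), membership in NP is Lemma 1. Take $s=0$, $K=F+1$ and $C=F$. By Lemma 2, the answer to the decision version is yes exactly when the instance of 3-Partition is solvable. The construction takes polynomial time even with numbers written in unary. In the size regime, the instance has all the properties listed in (a). In the connectivity regime, $M=|E(B)|=3m^2$ and $|V\cup V'|=4m$, which gives (b).

For (c), take the size regime with $s=m$ and $K=\lceil\rho\rceil F+1$, together with the admissible flow of Lemma 2. If the instance of 3-Partition is solvable, a $\rho$-approximation algorithm returns a flow of cost at most $\rho F<K$. Otherwise, by Lemma 2, it returns a flow of cost at least $K$. Comparing the returned cost with $K$ therefore decides 3-Partition. □

### 6.2 Proof for `EMD-CCC` – section 4

*Proof of Theorem 2.* Zuckerman [10] proved that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the largest clique of an $n$-node graph within $n^{1-\varepsilon}$. By taking complements, the same holds for the largest independent set.

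Let $G$ be any graph on $v_1,\dots,v_n$, and let $G'$ have nodes $v'_1,\dots,v'_n$ and no edges. Set all supplies and demands to $1$. Set $c_{i,i}=0$, and $c_{i,j}=1$ for $i\ne j$. Finally, set $C=0$ and $M=n^2$.

A flow has cost $0$ exactly when each active node $v_i$ has $v'_i$ as its only target. For such a flow, Eq. (2) holds and the left side of Eq. (1) is $\infty$. The right side of Eq. (1) is $0$ for adjacent nodes and $\infty$ for non-adjacent ones. So the flow is admissible exactly when its active nodes form an independent set of $G$.

An independent set of size $k$ thus gives an admissible flow of volume $k$, by setting $f_{i,i}=1$ on the set. Conversely, the active nodes of an admissible flow of volume $w$ form an independent set of size at least $w$. An $n^{1-\varepsilon}$-approximation for `EMD-CCC` would therefore give one for the largest independent set. □
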